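\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
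\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Conservative fields are piecewise gradient fields:\\ a structure theorem beyond finitely many pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Traor\'e recently proved that, for a continuous function with finitely many $C^1$ pieces, the gradients of the pieces form a conservative field. We extend this theorem to compact families of $C^1$ pieces of zero length, that is, of zero one-dimensional Hausdorff measure for the uniform distance on compact sets. We also prove that the extension has an exact converse: every conservative field on $\Rm$ arises in this way. No definability, stratification or semismoothness is assumed. In particular, a continuous function is path differentiable if and only if it is a selection of a compact family of $C^1$ functions of zero length. We then determine how many pieces are needed. The least Hausdorff dimension of a family generating a given conservative field equals the supremum of the dimensions of the sets on which the first-order expansion fails uniformly. This number is zero in the semismooth and Whitney stratifiable cases, and it takes every value in $[0,1]$. Finally, we show that the zero-length threshold is sharp in both directions.
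\end{quotation}

\section{Introduction}

\paragraph{Background and objectives.}
When automatic differentiation is applied to a program with branches, it returns the gradient of the smooth formula that the program happened to evaluate. At a point where branches meet, this vector may lie outside the Clarke subdifferential. Bolte and Pauwels \cite{BP} isolated the property that makes it useful nonetheless: it obeys the chain rule at almost every time along each Lipschitz curve. Locally bounded, graph-closed set-valued maps with this property are called conservative fields, and their potentials are called path differentiable.

A second approach keeps track of the smooth formulas themselves. It starts from a description of the function by pieces, and differentiates at each point the piece in use; see Murat and Trombetti \cite{MT}, Despr\'es \cite{Despres}, and Lee et al.\ \cite{Lee}. Traor\'e \cite[Theorem~3.2]{Traore} linked the two approaches. If a continuous function $f\colon\Rm\to\R$ agrees with $C^1$ functions $f^1,\dots,f^J$ on the parts $P^1,\dots,P^J$ of a finite Borel partition, then
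\begin{equation}\label{eq:finite}
D_f(x)=\{\nabla f^j(x):x\in\cl P^j\}
\end{equation}
is a conservative field for $f$.

The fields \eqref{eq:finite} are very special. They have finite values, and their convex hulls are semismooth \cite[Proposition~3.5]{Traore}. Even the Euclidean norm in the plane has no such field. This paper has three objectives: (i) to find how large the family of pieces may be for the theorem to remain true; (ii) to identify the conservative fields obtained from such families; and (iii) to compute how large a family a given field requires. The first two questions turn out to have matching answers. The threshold is zero length, and at this threshold one obtains all conservative fields.

\paragraph{Results and related work.}
We replace the list $f^1,\dots,f^J$ by a compact set $\F\subset C^1(\Rm)$. We replace the sets $\cl P^j$ by a closed set $P\subset\Rm\times\F$, which projects onto $\Rm$ and on which $g(x)=f(x)$. Formula \eqref{eq:finite} becomes
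\[
D_P(x)=\{\nabla g(x):(x,g)\in P\}.
\]
Our main result, Theorem~\ref{thm:main}, states that for a continuous function $f$,
\[
D\text{ is a conservative field for }f
\iff
D=D_P\text{ for some }(\F,P)\text{ with }\F\text{ of zero length}.
\]
The equality $D=D_P$ holds at every point, with no convex hull or closure. The implication from right to left includes the local Lipschitz continuity of $f$, and Traor\'e's theorem is its case of finite $\F$. His proof discards one null set of times for each pair of pieces, so uncountable families need a different argument. For compactly indexed countable families, Lipschitz continuity is due to Barbet, Dambrine and Daniilidis \cite{BDD}.

The implication from left to right is a structure theorem for arbitrary conservative fields. Lewis and Tian \cite{LT} asked what conservative fields look like in general. They answered the question for semialgebraic data, in terms of Clarke subdifferentials and normal spaces to strata. In the same setting, Davis and Drusvyatskiy \cite{DD} proved that conservativity is equivalent to semismoothness. Outside the definable setting, semismoothness \cite[Proposition~6.2]{BLP} and Whitney stratifiability \cite{DDKL} give sufficient conditions that are not necessary \cite[Example~3.6 and Theorem~5.5]{Traore}. We know of no earlier description of all conservative fields by smooth functions.

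Both implications pass through \emph{defect sets}: compact sets on which the first-order expansion of $f$ given by $D$ fails between any two points. We show that conservativity means that these sets have zero length. This elementary criterion is in the spirit of the chain rules for Lipschitz functions of Leoni and Morini \cite{LM} and of Maleva and Preiss \cite{MP}. To build the pieces, we use the covering of compact cone-null sets by thin slabs, due to Alberti, Cs\"ornyei and Preiss \cite{ACP1,ACP2}; see also \cite[Section~3]{Marchese}. We apply it to parts of the graph of $f$ and iterate along a tree. Along each branch the corrections have summable gradients, as in Alberti's Lusin-type theorem \cite{Alberti}.

In Section~\ref{sec:dimension}, we settle the third objective. Theorem~\ref{thm:dimension} is the minimax formula
\[
\min\{\dim\F:D=D_P\}=\sup\{\dim Z:Z\text{ is a defect set}\},
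\]
where $\dim$ is Hausdorff dimension. Its proof requires a version of the slab covering for Hausdorff dimension, Lemma~\ref{lem:fractional}, which we believe to be new.

In Section~\ref{sec:sharp}, we show that the finite piecewise smooth, semismooth and Whitney stratifiable cases all have dimension zero, whereas every value in $[0,1]$ occurs in general. We also show that the direct implication fails for families of arbitrarily small positive length, and that the converse fails for every Hausdorff gauge $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$. Our results concern calculus. The pieces that we construct are only $C^1$, and we claim no Morse--Sard property or algorithmic convergence for them.

\section{Preliminaries}

We fix $m\ge1$. The Euclidean norm is $\|\cdot\|$, closed balls are written $B_c(x,r)$, and $\partial^cf$ is the Clarke subdifferential. For a function $g$ on $\Rm$, we set $\|g\|_K=\sup_K|g|$, and $\|\cdot\|_\infty$ is the supremum norm over $\Rm$.

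\subsection{Families of pieces and representations}

The space $C^1(\Rm)$ carries the metrizable topology of locally uniform convergence of functions and gradients. A \emph{compact family} is a compact subset of this space. The maps $(x,g)\mapsto g(x)$ and $(x,g)\mapsto\nabla g(x)$ are continuous on $\Rm\times C^1(\Rm)$.

A \emph{gauge} is a continuous nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A subset of a pseudometric space is \emph{$\omega$-null} if, for every $\eps>0$, it is covered by countably many bounded sets $U_i$ with $\sum_i\omega(\diam U_i)<\eps$. When $\omega(r)=r^s$ with $s>0$, we say \emph{$s$-null}; this means that the $s$-dimensional Hausdorff measure is zero. Countable unions and Lipschitz images of $s$-null sets are $s$-null. In $\R$, $1$-null means Lebesgue-null.

\begin{definition}
A family $\F\subset C^1(\Rm)$ is \emph{$\omega$-null} if it is $\omega$-null for the pseudometric $(g_1,g_2)\mapsto\|g_1-g_2\|_K$, for every nonempty compact $K\subset\Rm$. It has \emph{zero length} if it is $1$-null. The Hausdorff dimension of a family, or of a subset of a Euclidean space, is the infimum of the $s>0$ for which it is $s$-null. It is denoted by $\dim$.
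\end{definition}

Thus compactness involves the gradients of the pieces, while size involves only their values.

\begin{definition}\label{def:rep}
Let $f\colon\Rm\to\R$ be continuous. A \emph{representation} of $f$ is a pair $(\F,P)$, where $\F$ is a compact family and $P$ is a closed subset of $\Rm\times\F$, such that $P$ projects onto $\Rm$ and $g(x)=f(x)$ for all $(x,g)\in P$. The \emph{piecewise gradient field} that it generates is
\[
D_P(x):=\{\nabla g(x):(x,g)\in P\}.
\]
\end{definition}

We call $f$ a \emph{selection} of $\F$ if $f(x)\in\{g(x):g\in\F\}$ for every $x$. A continuous selection of a compact family $\F$ always has a representation, given by $P=\{(x,g)\in\Rm\times\F:g(x)=f(x)\}$.

\begin{example}\label{ex:finite}
In the setting of \eqref{eq:finite}, take $\F=\{f^1,\dots,f^J\}$ and $P=\bigcup_j(\cl P^j)\times\{f^j\}$. By continuity $f=f^j$ on $\cl P^j$, so this is a representation, and $D_P=D_f$. Finite and countable families have zero length. So does the compact family $\{F(\cdot,z):z\in Y\}$ whenever $F\in C^1(\Rm\times\R^q)$ and $Y\subset\R^q$ is compact and $1$-null.
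\end{example}

\subsection{Conservative fields and defect sets}

We call $D\colon\Rm\rightrightarrows\Rm$ \emph{admissible} if it has nonempty values, is locally bounded, and has a closed graph $\gph D$. The last two conditions together say that $\gph D\cap(K\times\Rm)$ is compact for every compact $K$.

\begin{definition}[Bolte and Pauwels \cite{BP}]
Let $f$ be locally Lipschitz. An admissible map $D$ is a \emph{conservative field} for $f$ if, for every Lipschitz curve $v\colon[0,1]\to\Rm$ and almost every $t$,
\begin{equation}\label{eq:chain}
(f\circ v)'(t)=\langle u,\dot v(t)\rangle\qquad\forall u\in D(v(t)).
\end{equation}
A function is \emph{path differentiable} if it is locally Lipschitz and has a conservative field.
\end{definition}

The same property then holds for Lipschitz curves defined on any interval.

\begin{fact}[{\cite[Theorem~1, Corollary~1 and Remark~3]{BP}}]\label{fact:BP}
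If $D$ is a conservative field for $f$, then $D(x)=\{\nabla f(x)\}$ for almost every $x$, and $\conv D$ and $\partial^cf$ are conservative fields for $f$.
\end{fact}

\begin{definition}
A \emph{defect set} of $(f,D)$ is a compact set $Z\subset\Rm$ for which there are $c>0$ and vectors $u_x\in D(x)$, $x\in Z$, such that
\begin{equation}\label{eq:defect}
|f(y)-f(x)-\langle u_x,y-x\rangle|\ge c\,\|y-x\|\qquad\forall x,y\in Z.
\end{equation}
The \emph{defect dimension} $\dd(f,D)$ is the supremum of $\dim Z$ over all defect sets.
\end{definition}

\subsection{Technical results}

We first express conservativity without curves.

\begin{lemma}\label{lem:criterion}
Let $f$ be locally Lipschitz and let $D$ be admissible. Then $D$ is a conservative field for $f$ if and only if every defect set of $(f,D)$ is $1$-null.
\end{lemma}

\begin{proof}
Assume that all defect sets are $1$-null, and let $v\colon[0,1]\to\Rm$ be $L$-Lipschitz with $L>0$. For $n\ge1$, let $T_n$ be the set of $t\in[0,1]$ for which some $u_t\in D(v(t))$ satisfies
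\begin{equation}\label{eq:Tn}
|f(v(\tau))-f(v(t))-\langle u_t,v(\tau)-v(t)\rangle|\ge\frac{|\tau-t|}{n}
\end{equation}
for all $\tau\in[0,1]$ with $|\tau-t|<1/n$. Suppose that $v$ and $f\circ v$ are differentiable at $t$ and that \eqref{eq:chain} fails for some $u_t\in D(v(t))$. Then the left side of \eqref{eq:Tn}, divided by $|\tau-t|$, has a positive limit as $\tau\to t$, so $t\in\bigcup_nT_n$. It therefore suffices to show that each $T_n$ is null.

The set $T_n$ is closed. Indeed, if $t_k\in T_n$ and $t_k\to t$, then a subsequence of $(u_{t_k})$ converges to an element of $D(v(t))$, and \eqref{eq:Tn} passes to the limit for each fixed $\tau$. Let $T$ be the intersection of $T_n$ with a compact interval of length less than $1/n$. The left side of \eqref{eq:Tn} is at most a constant times $\|v(\tau)-v(t)\|$. Hence $v|_T$ is injective, with a Lipschitz inverse. Since $|\tau-t|\ge\|v(\tau)-v(t)\|/L$, the compact set $v(T)$ is a defect set with $c=1/(nL)$. So $T$ is a Lipschitz image of a $1$-null set, and $T_n$ is null.

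Conversely, assume that $D$ is conservative, and let $Z$, $c$ and $(u_x)$ satisfy \eqref{eq:defect}. The vectors $u_x$ are bounded. Thus $Z$ is a finite union of nonempty sets of the form $Z_a=\{x\in Z:\|u_x-a\|\le c/3\}$, with $a\in\Rm$. Fix $a$ and put $\varphi=f-\langle a,\cdot\rangle$. By \eqref{eq:defect},
\[
|\varphi(y)-\varphi(x)|\ge\tfrac{2c}{3}\|y-x\|\qquad\forall x,y\in Z_a.
\]
So $\varphi|_{Z_a}$ has a $\frac3{2c}$-Lipschitz inverse $v$, defined on $T:=\varphi(Z_a)$. Extend $v$ to $\R$ with the same constant: by continuity to $\cl T$, affinely on the bounded gaps, and by constants on the two unbounded ones. We have $\varphi(v(t))=t$ on $T$. If $t\in T$ were not isolated in $T$ and satisfied \eqref{eq:chain}, we would get
\[
1=(\varphi\circ v)'(t)=\langle u_{v(t)}-a,\dot v(t)\rangle\le\frac c3\cdot\frac3{2c}=\frac12 .
\]
Hence $T$ lies in the union of a countable set and a null set, and $Z_a=v(T)$ is $1$-null.
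\end{proof}

The next two lemmas concern subsets of $\Rm\times\R$. Let $\eta,\delta>0$. A set is \emph{$\eta$-steep} if any two of its points $(x,t)$ and $(x',t')$ satisfy $|t-t'|\ge\eta\|x-x'\|$. An \emph{$\eta$-slab of half-width $\delta$} is a set
\[
\{(x,t):|t-h(x)|\le\delta\},\qquad\text{where }h\colon\Rm\to\R\text{ is }\eta\text{-Lipschitz}.
\]
An \emph{$(\eta,\delta)$-chain} is a finite set that is totally ordered by the strict partial order
\[
(x,t)\prec(x',t')\iff t'-t>\eta\|x'-x\|+\delta .
\]
Every $(\eta,\delta)$-chain is $\eta$-steep.

Neither lemma is new. The first is Mirsky's theorem \cite{Mirsky} for this order, and the second is a form of the covering result of \cite{ACP1,ACP2}. For completeness we give the proofs, which follow the same route as \cite[Section~3]{Marchese}.

\begin{lemma}\label{lem:mirsky}
If every $(\eta,\delta)$-chain in a set $E\subset\Rm\times\R$ has at most $N$ points, then $E$ is covered by at most $N$ $\eta$-slabs of half-width $\delta$.
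\end{lemma}

\begin{proof}
Define the rank of $p\in E$ as the largest cardinality of a chain in $E$ with greatest element $p$. There are at most $N$ ranks, and $p\prec p'$ implies that $p'$ has larger rank than $p$. Let $A\neq\varnothing$ be the set of points of a given rank. Then $|t-t'|\le\eta\|x-x'\|+\delta$ for any two points of $A$. Consequently
\[
h(x):=\inf_{(x',t')\in A}\big(t'+\eta\|x-x'\|\big)
\]
satisfies $t-\delta\le h(x)\le t$ for $(x,t)\in A$. Being finite at one point, $h$ is finite everywhere and $\eta$-Lipschitz. Its slab contains $A$.
\end{proof}

\begin{lemma}[Alberti--Cs\"ornyei--Preiss]\label{lem:ACP}
Let $E\subset\Rm\times\R$ be compact, and assume that its compact $\eta$-steep subsets are $1$-null. Then, for every $\eps>0$, $E$ is covered by finitely many $\eta$-slabs whose half-widths have sum less than $\eps$.
\end{lemma}

\begin{proof}
Let $N(\delta)<\infty$ be the largest cardinality of an $(\eta,\delta)$-chain in $E$. By Lemma~\ref{lem:mirsky}, it suffices to show that $\delta N(\delta)\to0$ as $\delta\to0$. Otherwise there are $b>0$, $\delta_k\to0$ and $(\eta,\delta_k)$-chains $Y_k\subset E$ with $\delta_k\,\#Y_k\ge b$. Along a subsequence, $Y_k$ converges in the Hausdorff distance to a compact set $S\subset E$, which is $\eta$-steep. The projection $T$ of $S$ on the last axis is then compact and null.

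The intervals of length $\delta_k$ centered at the last coordinates of the points of $Y_k$ are disjoint, and their total length is at least $b$. For large $k$, they lie in any prescribed open set containing $T$. This contradicts the fact that $T$ is null.
\end{proof}

\section{Conservative fields are generated by families of zero length}\label{sec:main}

Before stating the main result, we collect what a representation implies about $f$ and $D_P$.

\begin{lemma}\label{lem:direct}
Let $(\F,P)$ be a representation of a continuous function $f$.
\begin{enumerate}
\item[(a)] The map $D_P$ is admissible.
\item[(b)] If $\F$ has zero length, then $f$ is locally Lipschitz.
\item[(c)] If $\F$ is $\omega$-null for a gauge $\omega$, then every defect set of $(f,D_P)$ is $\omega$-null.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The values are nonempty because $P$ projects onto $\Rm$. For compact $K$, the set $\gph D_P\cap(K\times\Rm)$ is the image of the compact set $P\cap(K\times\F)$ under the continuous map $(x,g)\mapsto(x,\nabla g(x))$.

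(b) Let $K$ be a closed ball, and let $L$ be the maximum of $\|\nabla g(x)\|$ on $K\times\F$. Given $x,y\in K$, put
\[
\ell=L\|y-x\|,\qquad x_t=x+t(y-x),\qquad\phi(t)=f(x_t)-\ell t\qquad(0\le t\le1).
\]
Suppose that $\phi(1)>\phi(0)$. For $z\in I:=[\phi(0),\phi(1)]$, let $t(z)$ be the first time at which $\phi=z$, and choose $g_z$ with $(x_{t(z)},g_z)\in P$. If $z<z'$, then $t(z)<t(z')$ by the intermediate value theorem. Therefore
\[
g_z(x_{t(z')})\le f(x_{t(z)})+\ell\,\big(t(z')-t(z)\big)=z+\ell\,t(z'),
\]
whereas $g_{z'}(x_{t(z')})=z'+\ell\,t(z')$. Thus $\|g_z-g_{z'}\|_K\ge|z-z'|$ on $I$. So $I$ is a Lipschitz image of a subset of $\F$, which is impossible since $\F$ has zero length. We conclude that $f(y)-f(x)\le L\|y-x\|$ for all $x,y\in K$.

(c) Let $Z$, $c$ and $(u_x)$ satisfy \eqref{eq:defect}, and let $K$ be a closed ball containing $Z$. For $x\in Z$, choose $g_x$ with $(x,g_x)\in P$ and $\nabla g_x(x)=u_x$. The map $(x,g)\mapsto\nabla g(x)$ is uniformly continuous on $K\times\F$. Hence there is $r>0$ such that
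\[
|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le\tfrac c2\|y-x\|
\]
for all $g\in\F$ and all $x,y\in K$ with $\|y-x\|\le r$. For $x,y\in Z$ with $\|y-x\|\le r$, this inequality and \eqref{eq:defect} give
\[
\|g_y-g_x\|_K\ge|f(y)-g_x(y)|\ge\tfrac c2\|y-x\|.
\]
Split $Z$ into finitely many sets $Z'$ of diameter at most $r$. If $U\subset\F$ has diameter $d$ for $\|\cdot\|_K$, then $\{x\in Z':g_x\in U\}$ has diameter at most $2d/c$. This set is a union of at most $N$ sets of diameter at most $d$, where $N$ depends only on $m$ and $c$. Pulling back covers of $\F$ shows that each $Z'$ is $\omega$-null.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $f\colon\Rm\to\R$ be continuous and let $D\colon\Rm\rightrightarrows\Rm$. The following are equivalent.
\begin{enumerate}
\item[(i)] $D=D_P$ for a representation $(\F,P)$ of $f$ in which $\F$ has zero length.
\item[(ii)] $f$ is locally Lipschitz and $D$ is a conservative field for $f$.
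\end{enumerate}
In particular, a continuous function $f$ is path differentiable if and only if it is a selection of a compact family $\F$ of zero length. In that case, $D_P$, $\conv D_P$ and $\partial^cf$ are conservative fields for $f$, for every representation $(\F,P)$ of $f$ based on such a family.
\end{theorem}

The two preceding criteria, Lemmas~\ref{lem:criterion} and~\ref{lem:direct}, will give (i)$\Rightarrow$(ii). For the converse we must construct the pieces. We do so with a general exponent $s$, in view of Section~\ref{sec:dimension}. Until the end of the proof of Proposition~\ref{prop:construction}, $f$ is locally Lipschitz and $D$ is admissible.

A \emph{tilted graph of tolerance $\theta>0$} is a set
\[
E=\{(x,f(x)-\langle a,x\rangle):x\in K\},
\]
where $K\subset\Rm$ is compact, $a\in\Rm$, and $D(x)\cap B_c(a,\theta)\ne\varnothing$ for every $x\in K$.

\begin{lemma}\label{lem:steep}
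Every compact $2\theta$-steep subset of a tilted graph of tolerance $\theta$ is a Lipschitz image of a defect set of $(f,D)$.
\end{lemma}

\begin{proof}
Such a subset is the graph of $f-\langle a,\cdot\rangle$ over a compact set $Z\subset K$. For $x\in Z$, choose $u_x\in D(x)\cap B_c(a,\theta)$. For $x,y\in Z$, steepness gives $|f(y)-f(x)-\langle a,y-x\rangle|\ge2\theta\|y-x\|$. Hence \eqref{eq:defect} holds with $c=\theta$.
\end{proof}

For $s>0$, consider the following covering property of $(f,D)$.
\begin{itemize}
\item[$(\mathrm C_s)$] For all $\theta,\eps>0$, every tilted graph of tolerance $\theta$ is covered by finitely many $4\theta$-slabs whose half-widths $\rho_j$ satisfy $\sum_j\rho_j^s<\eps$.
\end{itemize}
A \emph{cell of accuracy $\eta>0$} is a triple $(\Gamma,g,\delta)$, where $\Gamma\subset\gph D$ is nonempty and compact, $g\in C^1(\Rm)$, $\delta>0$, and
\begin{equation}\label{eq:cell}
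|f(x)-g(x)|\le\delta,\qquad\|u-\nabla g(x)\|\le\eta\qquad\forall(x,u)\in\Gamma.
\end{equation}
Thus $g$ is an approximate piece for the part $\Gamma$ of the graph of $D$. The next lemma replaces it by finitely many better ones that stay close to it.

\begin{lemma}[Refinement]\label{lem:refine}
Assume $(\mathrm C_s)$. Let $(\Gamma,g,\delta)$ be a cell of accuracy $\eta$, and let $\eps>0$. There are finitely many cells $(\Gamma_j,g_j,\delta_j)$ of accuracy $\eta/2$ such that $\Gamma=\bigcup_j\Gamma_j$, $\sum_j\delta_j^s<\eps$, and
\begin{equation}\label{eq:refine}
\delta_j\le\delta/2,\qquad\|g_j-g\|_\infty\le2\delta,\qquad\|\nabla g_j-\nabla g\|_\infty\le2\eta\qquad\forall j.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\eta/12$ and $\pi(x,u)=x$.

\step{First step: splitting $\Gamma$.}
Choose $r>0$ such that $\|\nabla g(y)-\nabla g(x)\|\le\theta$ whenever $x\in\pi(\Gamma)$ and $\|y-x\|\le2r$. By compactness, $\Gamma$ is a finite union of sets
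\[
\Gamma'=\Gamma\cap\big(B_c(x_0,r)\times B_c(a,\theta)\big),\qquad(x_0,a)\in\Gamma.
\]
It suffices to treat one such $\Gamma'$, with $\eps$ divided by the number of these sets.

Apply $(\mathrm C_s)$ to the tilted graph defined by $K=\pi(\Gamma')$ and $a$. We obtain finitely many $4\theta$-Lipschitz functions $h_j$ and numbers $\rho_j>0$ such that the compact sets
\[
\Gamma_j:=\{(x,u)\in\Gamma':|f(x)-\langle a,x\rangle-h_j(x)|\le\rho_j\}
\]
cover $\Gamma'$. Discard the empty ones and put $\delta_j=2\rho_j$. Since $\sum_j\rho_j^s$ can be taken arbitrarily small, we may assume that $\sum_j\delta_j^s<\eps$ and $\delta_j\le\delta/2$.

\step{Second step: correcting $g$.}
Let $w_j=\langle a,\cdot\rangle+h_j-g$ and $B=B_c(x_0,2r)$. Since $(x_0,a)\in\Gamma$, we have $\|a-\nabla g\|\le\eta+\theta$ on $B$. So $w_j$ is Lipschitz on $B$ with constant $\eta+5\theta\le2\eta$. On $\pi(\Gamma_j)$, we have $|w_j|\le\rho_j+\delta<2\delta$. Let $p_B$ be the nearest-point projection onto $B$, and set
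\[
\widetilde w_j:=\max\big\{-2\delta,\ \min\{2\delta,\ w_j\circ p_B\}\big\}.
\]
This function is $2\eta$-Lipschitz on $\Rm$ and bounded by $2\delta$. It equals $w_j$ on an open neighborhood of the compact set $\pi(\Gamma_j)$. Let $\kappa_\tau$ be a smooth even probability density supported in $B_c(0,\tau)$, and define
\[
g_j:=g+\widetilde w_j*\kappa_\tau .
\]
Then $g_j\in C^1(\Rm)$, and \eqref{eq:refine} holds for every $\tau>0$.

\step{Third step: the new accuracy.}
For small $\tau$, we have on a neighborhood of $\pi(\Gamma_j)$
\[
g_j=\langle a,\cdot\rangle+h_j*\kappa_\tau+(g-g*\kappa_\tau).
\]
As $\tau\to0$, the last term tends to $0$ in $C^1(\Rm)$. The function $h_j*\kappa_\tau$ is $4\theta$-Lipschitz and tends uniformly to $h_j$. Hence, for $\tau$ small enough and all $(x,u)\in\Gamma_j$,
\[
|f(x)-g_j(x)|\le2\rho_j=\delta_j,\qquad
\|u-\nabla g_j(x)\|\le\|u-a\|+4\theta+\theta\le6\theta=\eta/2 .\qedhere
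\]
\end{proof}

\begin{proposition}\label{prop:construction}
Let $1\ge s_1\ge s_2\ge\cdots$ be positive numbers such that $(\mathrm C_{s_n})$ holds for every $n$. Then $D=D_P$ for a representation $(\F,P)$ of $f$ in which $\F$ is $s_n$-null for every $n$.
\end{proposition}

\begin{proof}
In the first three steps, we work over a fixed closed cube $A\subset\Rm$.

\step{First step: a tree of cells.}
Let $\Gamma_0=\gph D\cap(A\times\Rm)$. For $\delta_0$ and $\eta_0$ large enough, $(\Gamma_0,0,\delta_0)$ is a cell of accuracy $\eta_0$. It is the root of the tree, at level $0$. Given the finitely many cells of level $n-1$, we obtain the children of each one from Lemma~\ref{lem:refine} with $s=s_n$. The cells of level $n$ have accuracy $\eta_n=2^{-n}\eta_0$. Taking $\eps$ small enough in each application, we ensure that
\begin{equation}\label{eq:level}
\sum_{(\Gamma,g,\delta)\text{ of level }n}\delta^{s_n}\le2^{-n}\qquad\forall n\ge1.
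\end{equation}
Let $\Theta$ be the set of infinite branches of the tree. It is a closed subset of the product of the finite levels, so it is compact. We write $(\Gamma_{\beta,n},g_{\beta,n},\delta_{\beta,n})$ for the cell of level $n$ on the branch $\beta$.

\step{Second step: the pieces.}
By \eqref{eq:refine}, the functions $g_{\beta,n}$ and their gradients converge uniformly as $n\to\infty$. The limit $g_\beta$ belongs to $C^1(\Rm)$ and satisfies
\begin{equation}\label{eq:tail}
\|g_\beta-g_{\beta,n}\|_\infty\le4\delta_{\beta,n}\le2^{2-n}\delta_0,\qquad
\|\nabla g_\beta-\nabla g_{\beta,n}\|_\infty\le4\eta_n .
\end{equation}
The maps $\beta\mapsto g_{\beta,n}$ are locally constant, so $\beta\mapsto g_\beta$ is continuous. Hence $\F_A:=\{g_\beta:\beta\in\Theta\}$ is a compact family.

By \eqref{eq:tail}, the functions $g_\beta$ whose branches pass through a given cell $(\Gamma,g,\delta)$ form a set of diameter at most $8\delta$ for $\|\cdot\|_\infty$. Fix $k\ge1$ and let $n\ge k$. At level $n$ we have $\delta\le1$ by \eqref{eq:level}, so $(8\delta)^{s_k}\le8\delta^{s_n}$. The sum of these terms over level $n$ is at most $8\cdot2^{-n}$. Thus $\F_A$ is $s_k$-null for $\|\cdot\|_\infty$.

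\step{Third step: the generated field.}
The set
\[
\Sigma:=\{(x,u,\beta)\in\Gamma_0\times\Theta:(x,u)\in\Gamma_{\beta,n}\text{ for all }n\}
\]
is compact, because the condition is closed for each $n$. Letting $n\to\infty$ in \eqref{eq:cell} gives
\[
g_\beta(x)=f(x),\qquad\nabla g_\beta(x)=u\qquad\forall(x,u,\beta)\in\Sigma .
\]
Every $(x,u)\in\Gamma_0$ occurs in $\Sigma$ with some branch $\beta$, since the set $\Gamma$ of each cell is the union of those of its children. Therefore $P_A:=\{(x,g_\beta):(x,u,\beta)\in\Sigma\}$ is a compact subset of $A\times\F_A$ on which $g(x)=f(x)$, and
\begin{equation}\label{eq:local}
\{\nabla g(x):(x,g)\in P_A\}=D(x)\qquad\forall x\in A.
\end{equation}

\step{Fourth step: patching the cubes.}
For $i\in\Z^m$, let $A_i=i+[0,1]^m$. Choose a smooth function $\chi_i\colon\Rm\to[0,1]$ that equals $1$ near $A_i$ and is supported in $i+[-1,2]^m$. Define
\[
\F:=\{0\}\cup\bigcup_{i\in\Z^m}\chi_i\F_{A_i},\qquad
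P:=\bigcup_{i\in\Z^m}\{(x,\chi_ig):(x,g)\in P_{A_i}\}.
\]
A sequence in $\F$ either has infinitely many terms in one compact set $\chi_i\F_{A_i}$, or converges to $0$ in $C^1(\Rm)$. So $\F$ is compact. Multiplication by $\chi_i$ does not increase uniform distances, so $\F$ is $s_n$-null for every $n$. The set $P$ is a locally finite union of compact sets, hence closed. Finally, $\chi_ig=g$ near $A_i$. Thus $(\F,P)$ is a representation of $f$, and $D_P=D$ by \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). By Lemma~\ref{lem:direct}, $f$ is locally Lipschitz, $D$ is admissible, and all defect sets are $1$-null. Lemma~\ref{lem:criterion} gives (ii).

Assume (ii). All defect sets are $1$-null by Lemma~\ref{lem:criterion}. By Lemma~\ref{lem:steep}, every tilted graph of tolerance $\theta$ satisfies the hypothesis of Lemma~\ref{lem:ACP} with $\eta=2\theta$. A $2\theta$-slab is a $4\theta$-slab, so $(\mathrm C_1)$ holds. Proposition~\ref{prop:construction}, with $s_n=1$ for all $n$, gives (i).

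The last assertions follow from this equivalence, the observation after Definition~\ref{def:rep}, and Fact~\ref{fact:BP}.
\end{proof}

In \cite{Traore}, piecewise gradients are shown to be selections of conservative fields. With families of zero length, the two notions coincide.

\begin{corollary}
Let $f\colon\Rm\to\R$ be continuous and let $u\colon\Rm\to\Rm$ be Borel. Then $u$ is a selection of a conservative field for $f$ if and only if there are a compact family $\F$ of zero length and a Borel map $x\mapsto g_x\in\F$ such that
\[
f(x)=g_x(x),\qquad u(x)=\nabla g_x(x)\qquad\forall x\in\Rm.
\]
\end{corollary}

\begin{proof}
Given $\F$ and $(g_x)$, apply Theorem~\ref{thm:main} with $P=\{(x,g)\in\Rm\times\F:g(x)=f(x)\}$. Conversely, let $u$ be a selection of a conservative field $D$, and write $D=D_P$ as in Theorem~\ref{thm:main}. A continuous surjection between compact metric spaces has a Borel right inverse \cite{FM}. Apply this, over each cube $i+[0,1]^m$, to the map $(x,g)\mapsto(x,\nabla g(x))$ from $P$ onto $\gph D$. Evaluating the right inverse at $(x,u(x))$ defines $g_x$ for $x\in i+[0,1)^m$.
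\end{proof}

\begin{remark}
Sums of path differentiable functions are path differentiable. By Theorem~\ref{thm:main}, the continuous selections of compact families of zero length therefore form a vector space. For finite families this is seen by adding the pieces, as in \cite[Lemma~2.5]{Traore}. That argument fails here, since the sum of two null Cantor sets may be an interval.
\end{remark}

\section{The least dimension of a family of pieces}\label{sec:dimension}

Lemma~\ref{lem:direct}(c) shows that large defect sets force large families. We now prove that, at the level of Hausdorff dimension, they are the only obstruction.

\begin{theorem}[Dimension formula]\label{thm:dimension}
Let $D$ be a conservative field for a locally Lipschitz function $f$. Then $\dd(f,D)\in[0,1]$, and
\[
\dd(f,D)=\min\{\dim\F:(\F,P)\text{ is a representation of }f\text{ and }D_P=D\}.
\]
The minimum is attained by a family of zero length.
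\end{theorem}

Lemma~\ref{lem:ACP} produces slabs of a single width. This is not enough for Hausdorff dimension, since different parts of a set may be thin at different scales. In the next lemma, the scales are chosen by a recursion modeled on the usual proof of Frostman's lemma \cite[Chapter~8]{Mattila}. Lemma~\ref{lem:mirsky} is then applied at each scale.

We use the mass distribution principle, which is immediate from subadditivity. Suppose that a nonzero finite Borel measure $\mu$ is concentrated on $S$, and that $\mu(U)\le b\,\omega(\diam U)$ for a constant $b$ and all closed sets $U$ of small diameter. Then $S$ is not $\omega$-null.

\begin{lemma}\label{lem:fractional}
Let $E\subset\Rm\times\R$ be compact, let $\eta>0$, and let $0<\sigma<s$. Assume that the compact $\eta$-steep subsets of $E$ are $\sigma$-null. Then, for every $\eps>0$, $E$ is covered by finitely many $2\eta$-slabs whose half-widths $\rho_j$ satisfy $\sum_j\rho_j^s<\eps$.
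\end{lemma}

\begin{proof}
The change of variables $(x,t)\mapsto(\eta x,t)$ reduces the statement to $\eta=1$. After splitting $E$ into finitely many compact sets and translating, we may assume that $\varnothing\ne E\subset Q_0:=[0,1]^{m+1}$. Put $\Lambda=(10m)^{m+1}$, and fix an integer $M\ge2$ such that
\begin{equation}\label{eq:M}
\Lambda M^{\sigma-s}\le\tfrac12 .
\end{equation}
In this proof, a \emph{cube of generation $n\ge0$} is a set $Q=M^{-n}(i+[0,1]^{m+1})$, with $i\in\Z^{m+1}$, that is contained in $Q_0$ and meets $E$. Its side is $r_Q=M^{-n}$, and its \emph{color} is the class of $i$ modulo $10m$. There are at most $\Lambda$ colors. The children of $Q$ are the cubes of generation $n+1$ contained in $Q$; there is at least one. Two cubes $Q,Q'$ are \emph{compatible} if
\[
|t-t'|>\|x-x'\|\qquad\forall(x,t)\in Q,\ \forall(x',t')\in Q'.
\]
In particular, compatible cubes are disjoint.

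\step{First step: colors and compatibility.}
We claim that two distinct cubes of the same generation and color that meet a common $2$-steep set are compatible. Let $r$ be their side, and let $(y,\tau)$ and $(y',\tau')$ be points of the steep set in the two cubes. Some coordinate of these points differs by at least $(10m-1)r$. By steepness, the last coordinate has the largest difference, so $\Delta:=|\tau-\tau'|\ge(10m-1)r$. Also $\|y-y'\|\le\Delta/2$. For arbitrary points $(x,t)$ and $(x',t')$ of the two cubes, we obtain
\[
|t-t'|-\|x-x'\|\ge(\Delta-2r)-\Big(\frac\Delta2+2\sqrt m\,r\Big)\ge\frac{10m-5-4\sqrt m}{2}\,r>0 .
\]

\step{Second step: weights.}
Fix $N\ge1$. Put $W_N(Q)=r_Q^\sigma$ for cubes of generation $N$. For earlier generations, define recursively
\begin{equation}\label{eq:W}
W_N(Q):=\min\Big\{r_Q^\sigma,\ \max_{\mathcal C}\sum_{Q'\in\mathcal C}W_N(Q')\Big\},
\end{equation}
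where $\mathcal C$ ranges over the families of pairwise compatible children of $Q$. Backward induction on the generation gives $0\le W_{N+1}(Q)\le W_N(Q)$. So the limit $W(Q)=\lim_NW_N(Q)$ exists, and $W$ satisfies \eqref{eq:W} for every cube.

We claim that $W(Q_0)=0$. Suppose otherwise, and select $Q_0$. For each selected cube $Q$, select a family $\mathcal C(Q)$ of children that attains the maximum in \eqref{eq:W} for $W$, omitting the cubes of weight zero. Give $Q_0$ the mass $\mu(Q_0)=W(Q_0)$. Distribute the mass of each selected $Q$ among $\mathcal C(Q)$ in proportion to $W$. Since $W(Q)\le\sum_{Q'\in\mathcal C(Q)}W(Q')$, induction gives
\[
\mu(Q)\le W(Q)\le r_Q^\sigma\qquad\text{for every selected }Q.
\]
The selected cubes of each generation are disjoint. The masses therefore define a nonzero Borel measure $\mu$ on the compact set $S$ of points that lie in a selected cube of every generation.

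We have $S\subset E$, because all cubes meet the closed set $E$. Two distinct points of $S$ lie in distinct members of some family $\mathcal C(Q)$, so $S$ is $1$-steep. A closed set of diameter $d\in[M^{-n-1},M^{-n})$ meets at most $2^{m+1}$ cubes of generation $n$, so its mass is at most $2^{m+1}M^\sigma d^\sigma$. By the mass distribution principle, $S$ is not $\sigma$-null. This contradicts the hypothesis and proves the claim.

\step{Third step: stopping cubes contain only short chains.}
Fix $N$ such that $w:=W_N(Q_0)<\eps/2$. Call a cube $Q$ of generation at most $N$ \emph{saturated} if $W_N(Q)=r_Q^\sigma$. Call it a \emph{stopping cube} if it is saturated and none of its strict ancestors is. Let $E_n$ be the union of the stopping cubes of generation $n$. All cubes of generation $N$ are saturated, so $E\subset E_0\cup\dots\cup E_N$.

Fix $n\le N$ and a $(2,M^{-n})$-chain $Y\subset E_n$. For a cube $Q$ of generation $k\le n$, let $\nu(Q)$ be the number of stopping cubes of generation $n$ that meet $Y$ and are contained in $Q$. We prove by backward induction on $k$ that
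\begin{equation}\label{eq:nu}
\nu(Q)\le\Lambda^{n-k}M^{n\sigma}W_N(Q).
\end{equation}
We may assume that $\nu(Q)>0$. If $k=n$, then $Q$ is saturated and both sides equal $1$.

If $k<n$, then $Q$ is a strict ancestor of a stopping cube, so it is not saturated. Hence $W_N(Q)$ equals the maximum over $\mathcal C$ in \eqref{eq:W}. The children $Q'$ of $Q$ with $\nu(Q')>0$ all meet the $2$-steep set $Y$. By the first step, those of a given color are pairwise compatible, so their weights add up to at most $W_N(Q)$. Summing over the colors and using the induction hypothesis, we get
\[
\nu(Q)=\sum_{Q':\,\nu(Q')>0}\nu(Q')\le\Lambda^{n-k-1}M^{n\sigma}\cdot\Lambda\,W_N(Q),
\]
which is \eqref{eq:nu}.

The last coordinates of distinct points of $Y$ differ by more than $M^{-n}$. So a cube of generation $n$ contains at most one point of $Y$, and
\[
\#Y\le\nu(Q_0)\le\Lambda^nM^{n\sigma}w .
\]

\step{Fourth step: the covering.}
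By Lemma~\ref{lem:mirsky}, $E_n$ is covered by at most $\Lambda^nM^{n\sigma}w$ $2$-slabs of half-width $M^{-n}$. Together, these slabs cover $E$. By \eqref{eq:M},
\[
\sum_j\rho_j^s\le w\sum_{n=0}^N\big(\Lambda M^{\sigma-s}\big)^n\le2w<\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Write $d=\dd(f,D)$. Lemma~\ref{lem:criterion} gives $d\le1$. Lemma~\ref{lem:direct}(c) gives $d\le\dim\F$ for every representation that generates $D$. If $d=1$, the family provided by Theorem~\ref{thm:main} attains this bound.

Assume that $d<1$, and let $d<\sigma<s$. All defect sets are $\sigma$-null. By Lemma~\ref{lem:steep}, every tilted graph of tolerance $\theta$ satisfies the hypothesis of Lemma~\ref{lem:fractional} with $\eta=2\theta$. Hence $(\mathrm C_s)$ holds for every $s>d$. Apply Proposition~\ref{prop:construction} with $s_n=d+(1-d)/n$. The resulting representation generates $D$, and its family has zero length and dimension at most $d$.
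\end{proof}

\section{Semismoothness, Whitney stratification and sharpness}\label{sec:sharp}

We first place the known sources of conservative fields on the scale given by Theorem~\ref{thm:dimension}.

\begin{proposition}\label{prop:zero}
Let $f$ be locally Lipschitz and let $D$ be admissible. Assume that $\Rm$ is a countable union of sets $X_i$ such that, for every $i$ and every $x\in X_i$,
\begin{equation}\label{eq:semismooth}
\sup_{u\in D(y)}|f(y)-f(x)-\langle u,y-x\rangle|=o(\|y-x\|)\qquad\text{as }y\to x,\ y\in X_i .
\end{equation}
Then $D$ is conservative for $f$, and $D=D_P$ for a representation $(\F,P)$ with $\dim\F=0$. This applies when
\begin{enumerate}
\item[(a)] $D$ is a semismooth generalized gradient of $f$ in the sense of Norkin \cite{Norkin}; or
\item[(b)] the graph of $f$ has a $C^1$ Whitney stratification, and $D=\partial^cf$.
\end{enumerate}
\end{proposition}

\begin{proof}
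Let $Z$ be a defect set. Compare \eqref{eq:semismooth} with \eqref{eq:defect}, after exchanging $x$ and $y$ in the latter. It follows that every point of $Z\cap X_i$ is isolated in $Z\cap X_i$. So $Z$ is countable, and Lemma~\ref{lem:criterion} and Theorem~\ref{thm:dimension} give the conclusion.

In case (a), condition \eqref{eq:semismooth} with the single set $X_1=\Rm$ is part of the definition.

In case (b), we use the projection formula of \cite[Proposition~4]{BDLS}. It gives a locally finite partition of $\Rm$ into $C^1$ submanifolds $X_i$ such that $f|_{X_i}$ is $C^1$. Moreover, for $y\in X_i$ and $u\in\partial^cf(y)$, the differential of $f|_{X_i}$ at $y$ is the restriction of $\langle u,\cdot\rangle$ to the tangent space. Let $\psi$ be a local $C^1$ parametrization of $X_i$ with $\psi(0)=x$. For $y=\psi(z)$ and $u\in\partial^cf(y)$, we obtain, uniformly in $u$,
\begin{align*}
f(y)-f(x)&=(f\circ\psi)'(z)z+o(\|z\|)\\
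&=\langle u,\psi'(z)z\rangle+o(\|z\|)=\langle u,y-x\rangle+o(\|z\|).
\end{align*}
Since $\|z\|=O(\|y-x\|)$, this is \eqref{eq:semismooth}.
\end{proof}

\begin{remark}
Finite piecewise smoothness and Whitney stratifiability are incomparable \cite[Section~5]{Traore}. For locally Lipschitz functions, Proposition~\ref{prop:zero} places both inside the class of continuous selections of compact families of dimension zero. Countable compact families would not suffice. Indeed, let $f=\|\cdot\|$ with $m\ge2$. By Fact~\ref{fact:BP} and closedness of the graph, every conservative field for $f$ contains the unit sphere in its value at $0$. By Theorem~\ref{thm:main}, a countable compact family would generate a conservative field with countable values.
\end{remark}

Finally, we show that the size condition in Theorem~\ref{thm:main} can be neither relaxed nor tightened. The examples are distance functions to Cantor sets, which are classical test cases for generalized differentiability; compare \cite{BM}.

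\begin{theorem}\label{thm:sharp}
The following hold for every $m\ge1$.
\begin{enumerate}
\item[(a)] For every $\eps>0$, there is a totally disconnected compact family of affine functions, of one-dimensional Hausdorff measure at most $\eps$ for each $\|\cdot\|_K$, that has a Lipschitz selection which is not path differentiable.
\item[(b)] For every $d\in[0,1]$, there is a path differentiable function $f$ such that $d$ is the least dimension of a compact family of which $f$ is a selection.
\item[(c)] For every gauge $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, there is a path differentiable function that is not a selection of any $\omega$-null compact family.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C\subset\R$ be nonempty and compact, with empty interior. Define
\[
f_C(x):=\dist(x_1,C),\qquad\F_C:=\{x\mapsto\pm(x_1-z):z\in C\}.
\]
The $1$-Lipschitz function $f_C$ is a selection of the totally disconnected compact family $\F_C$. For each $\|\cdot\|_K$, this family is the union of two isometric copies of $C$. By Theorem~\ref{thm:main}, $f_C$ is path differentiable whenever $C$ is Lebesgue-null.

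Let $e_1=(1,0,\dots,0)$. We claim that $Ce_1=\{ze_1:z\in C\}$ is a defect set of $(f_C,D)$ for every conservative field $D$ for $f_C$. Let $z\in C$. As $C$ has empty interior, every neighborhood of $ze_1$ contains a nonempty open set on which $\nabla f_C$ equals $e_1$ or $-e_1$. By Fact~\ref{fact:BP} and closedness of the graph, $D(ze_1)$ contains $e_1$ or $-e_1$. Since $f_C$ vanishes on $Ce_1$, inequality \eqref{eq:defect} holds there with $c=1$. This proves the claim.

Combining the claim with Theorem~\ref{thm:main} and Lemma~\ref{lem:direct}(c), we obtain the following for every gauge $\omega$.
\begin{itemize}
\item[$(*)$] If $f_C$ is a selection of a compact family that has zero length and is $\omega$-null, then $C$ is $\omega$-null.
\end{itemize}

(a) Take a Cantor set $C$ with measure in $(0,\eps/2]$. By the claim and Lemma~\ref{lem:criterion}, $f_C$ has no conservative field.

(b) Take a nonempty compact Lebesgue-null set $C$ of dimension $d$. Then $f_C$ is path differentiable and $\dim\F_C=d$. A compact family of dimension less than $d$ is $s$-null for some $s<d$, and it has zero length. By $(*)$, $f_C$ is not a selection of such a family.

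(c) Since $\omega(r)\ge r$ for small $r$, every $\omega$-null family has zero length. By $(*)$, it suffices to find a compact Lebesgue-null set $C$ that is not $\omega$-null. We recall a standard construction.

Start with $C_0=[0,1]$ and $r_0=1$. Suppose that $C_{n-1}$ is a finite union of disjoint closed intervals of length $r_{n-1}$. Choose an integer $k_n\ge2$ so large that $r_n:=r_{n-1}/(2k_n)$ satisfies $\omega(r)\ge2^{n+1}r$ for all $r\le r_n$. Cut each interval of $C_{n-1}$ into $2k_n$ equal closed intervals, and keep every second one to form $C_n$. The set $C_n$ has measure $2^{-n}$, so $C=\bigcap_nC_n$ is Lebesgue-null.

Let $\mu$ be the probability measure on $C$ that gives mass $2^nr_n$ to each interval of $C_n$. A closed set of diameter $r\in[r_{n+1},r_n)$, with $n\ge1$, meets at most $3r/r_{n+1}$ intervals of $C_{n+1}$. Its mass is therefore at most $3\cdot2^{n+1}r\le3\omega(r)$. By the mass distribution principle, $C$ is not $\omega$-null.
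\end{proof}

By Proposition~\ref{prop:zero}, the functions in (b) with $d>0$ have no semismooth generalized gradient and are not Whitney stratifiable. Thus the direct implication of Theorem~\ref{thm:main} follows from neither of these two earlier criteria.

\end{document}
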